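# A Decidable Fragment of Separation Logic with Nested Iterated Separating Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that entailment is decidable for a symbolic-heap system with Presburger arithmetic in which the iterated separating conjunction may be nested to any depth. The system describes jagged arrays, arrays of lists, lists of arrays, list lengths and sorted contents. In the succedent, each existential variable must be determined by a guard, such as a heap read. In the antecedent, anonymous pointers do not occur in pure parts, and the layout of each memory block is fixed where the block is introduced. If the succedent follows lists, the link fields of the antecedent must also have a restricted form. The main idea is that the failure of a succedent is measured by a polynomial of bounded degree in the choices made by the antecedent. Hence some countermodel makes all but boundedly many choices in a default way. Both decidability theorems of Kimura and Tatsuta for arrays and lists are special cases. Validity becomes undecidable if the condition on guards, on layouts or on links is dropped.

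## 1. Introduction

Verifiers based on separation logic [16] reduce the memory safety of pointer programs to entailments between symbolic heaps. For programs written in C, these entailments involve arrays and pointer arithmetic as well as linked structures.

Several symbolic-heap systems with pointer arithmetic are known to be decidable. Brotherston, Gorogiannis and Kanovich [5] treated an array predicate. Kimura and Tatsuta [11] treated it under a different restriction, and also combined it with singly- and doubly-linked lists. Su, Wu and Sighireanu [18] added the chunk lists of memory allocators. In all these systems the array predicate says nothing about contents, so the entries of an array of unknown length cannot own anything. A hash table or a matrix with separately allocated rows cannot be described. Inductive definitions of bounded tree width [10] express nesting, but their entailment problem becomes undecidable when the rules may use even weak arithmetic [7].

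The connective intended for such structures is Reynolds's iterated separating conjunction $\circledast_{i<n}\phi$ [16]. Müller, Schwerhoff and Summers [14] automate its unnested form by quantifier instantiation. Fujiwara et al. [8] verify nested arrays by template-based type inference. Neither method is a decision procedure for entailment. As far as we know, no decidability theorem was available for symbolic heaps with nested iterated separating conjunctions.

This paper introduces such a system, called **SLI** (Separation Logic with Iteration). In an antecedent, each round of an iteration chooses its own integers under Presburger constraints and allocates its own anonymous blocks. Sequences constrained by array properties [4], such as sortedness, may serve as contents. A succedent may read the heap, follow lists, and apply arbitrary Presburger formulas to the numbers and addresses it finds. It may use the results to decide which cells it owns.

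The main theorem (Theorem 3.5) states that validity in **SLI** is decidable. The system has three conditions:

1. Every existential variable of the succedent is determined by a guard.
2. In the antecedent, the offsets allocated in a block depend only on variables that are known where the block is introduced.
3. If the succedent follows lists, each link in the antecedent leads either to the next cell of the same iteration or to an address of a restricted form, called anchored.

None of the three can be omitted (Theorem 6.1).

The difficulty lies in memory leaks. A failed read or a cell claimed twice is witnessed by a few rounds of the succedent. A leak means that *no* round claims some cell. This is a universal statement about the contents of unbounded arrays, and such statements are undecidable in general [9].

We use the fact that separating conjunction requires each cell to be claimed *exactly once*. The number of claims on a cell is a sum over the rounds of the succedent, and each summand inspects boundedly many facts. So it is a polynomial of bounded degree in the choices of the antecedent. If such a polynomial is nonzero somewhere, it is nonzero at a point that differs from a default point in boundedly many coordinates. The countermodels obtained in this way can be arbitrarily large, but a fixed number of integers describes them. Their existence is then expressed in Presburger arithmetic.

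Several ingredients come from earlier work. Replacing a model by a canonical one with fresh addresses is the idea of the unroll collapse of Berdine, Calcagno and O'Hearn [1], which [11] extended to arrays. The closure of array properties under monotone reindexing is due to Bradley, Manna and Sipma [4]. Guards are read in the whole heap, as in implicit dynamic frames [15]. Lemma 4.1 rests on a standard fact about polynomials on the Boolean cube, in the style of [13]. The treatment of rapidly growing addresses is a simple instance of the method used for sparse predicates by Semenov [17].

Two other logics are related. Bouajjani et al. gave a first-order logic for composite data structures [2], which has no separating conjunction. They also gave a logic of singly-linked lists and arrays with data [3], which has no iterated separating conjunction.

Section 2 defines **SLI**. Section 3 gives the decision procedure and states the main theorem. Section 4 proves three collapse properties, and Section 5 derives correctness from them. Section 6 proves the undecidability results. Section 7 concludes.

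## 2. Separation Logic with Iteration

### 2.1. Syntax

There are *integer variables* $x,y,i,j,n,\dots$, *sequence variables* $\alpha$, and *pointer variables* $p$. A pointer variable is either plain or indexed. Terms are given by $t::=x\mid 0\mid 1\mid\cdots\mid t+t$. A *pure formula* $\Pi$ is a formula of Presburger arithmetic in integer variables. Every cell has $pt\ge1$ fields.

Only integer and sequence variables may be free in an entailment. Thus a program variable that holds an address is an integer variable, and arithmetic on it is unrestricted. Pointer variables stand for anonymous addresses, such as those of the inner cells of a list. We assume that all bound variables have different names.

*Nested symbolic heaps* $\phi$ are defined as follows:
$$
\begin{aligned}
\text{Address expressions}\quad & a::= t \mid p+t \mid p(t)+t,\\
\text{Value expressions}\quad & e::= a\mid \alpha(t)\mid (\Pi\ ?\ e:e),\\
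\text{Spatial parts}\quad & \Sigma::=\mathrm{Emp}\mid a\mapsto(e_1,\dots,e_{pt})\mid\Sigma*\Sigma\mid \circledast_{i<t}\,\phi,\\
\text{Symbolic heaps}\quad & \phi::=\exists\vec x\,\vec\alpha\,\vec p\,(\Pi\land\Theta\land\Sigma).
\end{aligned}
$$
We omit $+0$. The *branches* of $e$ are the expressions at the leaves of its conditionals.

The formula $\Theta$ is a conjunction of *array properties* $\forall\vec j\,(\Gamma\to\Pi')$. Here $\Gamma$ is built by $\land$ and $\lor$ from atoms $j\le j'$, $j<t$ and $t\le j$, where $j,j'\in\vec j$ and the *boundary terms* $t$ do not contain $\vec j$. The formula $\Pi'$ is a Presburger formula in integer variables and expressions $\alpha(j)$ with $j\in\vec j$, and $\vec j$ has no other occurrence in it. The sequence variables of $\Theta$ must be among the $\vec\alpha$ of the same prefix. In the outermost symbolic heap they may also be free.

*Deterministic symbolic heaps* $\psi$ are defined by
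$$
\psi::=\mathrm{Emp}\mid t\mapsto\_\mid\psi*\psi\mid\circledast_{i<t}\,\psi\mid\exists\vec y\,(G\land\psi).
$$
The *guard* $G$ has one of the following forms, where $\vec y$ does not occur in the terms $t,u$:

- a pure formula that has at most one solution $\vec y$ for all values of its other variables ($\vec y$ may be empty);
- $t\hookrightarrow(\vec y)$;
- $\mathrm{Seg}(t,y,u)$ or $\mathrm{Seg}(t,u,y)$, where $\vec y$ is the single variable $y$;
- $y=\alpha(t)$, where $\vec y$ is the single variable $y$ and $\alpha$ is free.

An *entailment* has the form $\phi\vdash\psi_1,\dots,\psi_m$ with $m\ge0$.

### 2.2. Semantics

Let $N$ be the set of natural numbers. A heap $h$ is a finite partial function from $N\setminus\{0\}$ to $N^{pt}$, and $+$ denotes the disjoint union of heaps. A store $s$ maps integer variables and plain pointer variables to $N$. It maps sequence variables and indexed pointer variables to functions $N\to N$.

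The symbols $\mathrm{Emp}$, $\mapsto$, $*$, $\land$ and $\exists$ have their usual meaning, and $t\mapsto\_$ says that $\mathrm{Dom}(h)=\{s(t)\}$. For iteration,
$$
s,h\models\circledast_{i<t}F\quad\text{iff}\quad h=h_0+\dots+h_{s(t)-1}\ \text{ with }\ s[i:=l],h_l\models F\ \text{ for all }l<s(t).
$$

Guards own no cells. They are evaluated in the *whole* heap $\hat h$, which is not split by $*$ or $\circledast$:

- $t\hookrightarrow(\vec y)$ holds iff $s(t)\in\mathrm{Dom}(\hat h)$ and $\hat h(s(t))=s(\vec y)$.
- $\mathrm{Seg}(t,n,u)$ holds iff there are pairwise distinct $b_0,\dots,b_{s(n)}$ with $b_0=s(t)$ and $b_{s(n)}=s(u)$, such that for each $l<s(n)$ the address $b_l$ is allocated in $\hat h$ and its first field is $b_{l+1}$.

Thus satisfaction of a deterministic symbolic heap is a relation $s,\hat h,h\models\psi$ with $h\subseteq\hat h$. We write $s,h\models\psi$ for $s,h,h\models\psi$. Every guard has at most one solution.

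A *countermodel* of an entailment is a model of $\phi$ that satisfies none of $\psi_1,\dots,\psi_m$. The entailment is *valid* if it has no countermodel.

### 2.3. The Symbolic-Heap System SLI

The *levels* of an antecedent are the antecedent itself, called the top level, and the bodies of its iterations. An atom or iteration lies *directly* in a level if it is a $*$-conjunct of the spatial part of that level. An integer variable is *visible* at a level if it is free in the entailment, is the index of an enclosing iteration, or is bound by the prefix of that level or of an enclosing level.

Each indexed pointer variable $p$ has a designated *home*, which is an iteration $\circledast_{j<n}$ lying directly in the level that binds $p$. Intuitively, $p(j)$ is the block of round $j$. The *anchor* of an address expression is the following level.

| Expression | Anchor |
|---|---|
| $t$ | the top level |
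| $p+t$ | the level that binds $p$ |
| $p(j)+t$, where $j$ is the index of the home of $p$ | the body of the home |
| any other $p(t')+t$ | the level that binds $p$ |

An address expression is *anchored* if all its integer variables are visible at its anchor.

**Definition 2.1 (Layout condition).** Every atom $a\mapsto(\vec e)$ satisfies the following.

1. If $a$ is $p(t')+t$, then $t'$ is the index of the home of $p$.
2. Consider the iterations that lie inside the anchor of $a$ and enclose the atom. Every integer variable in $a$, or in the bound of one of these iterations, is visible at the anchor or is the index of one of these iterations.

**Definition 2.2 (Link condition).** Every atom $a\mapsto(e_1,\dots,e_{pt})$ satisfies one of the following.

1. All branches of $e_1$ are anchored address expressions.
2. The atom is a *spine*. This means that it lies directly in the body of an iteration $\circledast_{j<n}$, where $n$ is a term, and
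$$e_1\equiv(j+1<n\ ?\ a[j:=j+1]:e).$$
Here all branches of $e$ are anchored address expressions, $e$ does not contain $j$, and neither $a$ nor $e$ contains a variable bound by the prefix of that body.

An entailment belongs to **SLI** if its antecedent satisfies the layout condition and, in case $\mathrm{Seg}$ occurs in its succedent, also the link condition. Neither condition restricts the fields $e_2,\dots,e_{pt}$.

### 2.4. Arrays and Lists

Deterministic symbolic heaps can express $\Pi\land\psi$, $t\mapsto(\vec u)$, and $\exists\vec y\,(t\mapsto(\vec y)*\psi)$ with $\vec y$ not in $t$. A conditional "if $\Pi$ then $\psi$ else $\psi'$" is $\circledast_{i<b}\psi*\circledast_{i'<b'}\psi'$, where a pure guard sets $(b,b')$ to $(1,0)$ or $(0,1)$. An iteration whose body owns nothing is a bounded universal quantifier. Arrays and acyclic list segments are defined by
$$
\begin{aligned}
\mathrm{Arr}(t,u)&\equiv\exists n\,(t+n=u\land\circledast_{i<n+1}\,t+i\mapsto\_),\\
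\mathrm{als}(t,u)&\equiv\exists n\,\bigl(\mathrm{Seg}(t,n,u)\land\circledast_{j<n}\exists y\,(\mathrm{Seg}(t,j,y)\land y\mapsto\_)\bigr).
\end{aligned}
$$
Nested structures are obtained by adding conjuncts to the bodies. These conjuncts may depend on the length and on the position.

**Example 2.3.** Let $pt=2$. The following antecedents satisfy both conditions.

(a) The triangular matrix that motivates [8], in which row $i$ has length $n-i$ and is filled with $n-i$:
$$\circledast_{i<n}\exists l\,p\,\bigl(i+l=n\land x+i\mapsto(p,0)*\circledast_{j<l}\,p+j\mapsto(0,l)\bigr).$$

(b) A table of $m$ buckets, each of which is a sorted list with its length stored in the table:
$$
\begin{aligned}
\circledast_{i<m}\exists n\,\alpha\,p\,\bigl(&\forall j_1j_2\,(j_1\le j_2\to\alpha(j_1)\le\alpha(j_2))\land x+i\mapsto((0<n\ ?\ p(0):0),\,n)\\
&*\ \circledast_{j<n}\,p(j)\mapsto((j+1<n\ ?\ p(j+1):0),\,\alpha(j))\bigr).
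\end{aligned}
$$

(c) A list threaded through an array, each cell of which owns a buffer of its own length:
$$\circledast_{j<n}\exists l\,p\,\bigl(x+j\mapsto((j+1<n\ ?\ x+j+1:0),\,p)*\circledast_{i<l+1}\,p+i\mapsto(0,l)\bigr).$$

**Example 2.4.** Let $\Theta$ say that $\alpha$ is sorted, $\alpha(0)=0$ and $\alpha(n)=1$. Consider
$$
\begin{aligned}
&\Theta\land z\mapsto(0,0)*\circledast_{i<n+1}\,x+i\mapsto(0,\alpha(i))\\
&\vdash\ \mathrm{Arr}(x,x+n)*\circledast_{j<n}\,(\text{if the cells }x+j\text{ and }x+j+1\text{ have different contents then }z\mapsto\_\text{ else }\mathrm{Emp}).
\end{aligned}
$$
This entailment belongs to **SLI**. It is valid because exactly one round claims $z$. Which round does so depends on the contents.

## 3. Decision Procedure for SLI

Fix an entailment $\phi\vdash\psi_1,\dots,\psi_m$ of **SLI**. This section translates it into Presburger arithmetic. Let $k$ be $m$ plus the number of guards in the succedent. We write $[F]$ for $1$ if $F$ holds and for $0$ otherwise.

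### 3.1. Defects

Let $\chi$ be an occurrence of a deterministic symbolic heap inside $\psi$. Let $\vec v_\chi$ be the variables bound above $\chi$. Let $R_\chi(\vec v_\chi)$ be the conjunction of the guards and iteration constraints $i<t$ above $\chi$. It has finitely many solutions, since iterations are bounded and guards have at most one solution.

A *test* for $\psi$, and its *defect* $\delta$ in a heap model, is one of the following.

- A pair $(\chi,\vec w)$, where $\chi\equiv\exists\vec y\,(G\land\psi')$ and $\vec w$ is a tuple of values for $\vec v_\chi$. Then
$$\delta=\sum_{\vec b}\,[R_\chi(\vec w)\land G(\vec w,\vec b)]-[R_\chi(\vec w)].$$
- A number $w$. Then
$$\delta=\sum_{\chi\equiv t\mapsto\_}\ \sum_{\vec v}\,[R_\chi(\vec v)\land t(\vec v)=w]-\sum_{\vec b}\,[w\hookrightarrow(\vec b)].$$
We call the double sum the number of *claims* on $w$.

**Lemma 3.1.** *$s,h\models\psi$ iff every test for $\psi$ has defect $0$ in $(s,h)$.*

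*Proof.* We show by induction on $\psi$ that $s,\hat h,h\models\psi$ iff all tests of the first kind have defect $0$ and each $w$ has exactly $[w\in\mathrm{Dom}(h)]$ claims, with guards read in $\hat h$. The atomic cases are immediate. The case of $\exists$ follows because the guard has at most one solution. For $*$ and $\circledast$, the numbers of claims add up. A sum of functions $N\to N$ is the characteristic function of $\mathrm{Dom}(h)$ iff the summands are characteristic functions of disjoint sets whose union is $\mathrm{Dom}(h)$. ∎

Let $\tau=(\tau_1,\dots,\tau_m)$, where $\tau_l$ is a test for $\psi_l$. We write $\Delta_\tau$ for the product of their defects. By Lemma 3.1, a model of $\phi$ is a countermodel iff $\Delta_\tau\ne0$ for some $\tau$.

### 3.2. Realisations

We separate the choices made by the antecedent into integers, sequences and pointers.

A *node* is a level together with values for the indices of its enclosing iterations. Nodes form a tree whose root is the top level. We count a node among its own ancestors and descendants. Let $D$ be the maximal number of ancestors of a node.

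A *skeleton* $\sigma$ is a finite tree of nodes with values for the integer variables in the prefix of each node. The root also carries values for the free integer variables of the entailment. We require that the pure part of each node holds. We also require that, for each iteration $\circledast_{i<t}$ lying directly in its level, a node has exactly the children $i=0,\dots,t-1$. A *cell* of $\sigma$ is a node of $\sigma$ together with a points-to atom lying directly in its level.

A *filling* $\mu$ of $\sigma$ gives each node values for the sequence variables of its prefix, such that its array properties hold. The root also receives values for the free sequence variables.

A *block* is one of the following: the symbol $\mathbf 0$, a pair $(p,v)$ with $p$ plain, or a triple $(p,v,j)$ with $p$ indexed and $j\in N$. Here $v$ is a node of the level that binds $p$.

At a node of $\sigma$, an address expression evaluates to a *symbolic value* $(\beta,o)$, consisting of a block and an offset. A term evaluates to a symbolic value with block $\mathbf 0$. Let $\mathrm{Val}(\sigma)$ consist of $(\mathbf 0,0)$ and the symbolic values that occur as the address or a field of a cell. Let $\mathrm{Bl}(\sigma)$ be the set of blocks other than $\mathbf 0$ that occur in $\mathrm{Val}(\sigma)$.

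A *placement* $\pi$ maps blocks to numbers, with $\pi(\mathbf 0)=0$. Under $\pi$, the symbolic value $(\beta,o)$ denotes $\pi(\beta)+o$. The triple $(\sigma,\mu,\pi)$ is a *realisation* if the addresses of the cells denote pairwise distinct nonzero numbers. A realisation determines a heap and values for the free variables. By the semantics, the models of $\phi$ are exactly those determined by realisations. We omit $\mu$ when there are no sequence variables.

Let $B$ be a finite set of blocks other than $\mathbf 0$. We call $\pi$ *$B$-separated* for $\sigma$ if, for all $(\beta,o),(\beta',o')\in\mathrm{Val}(\sigma)$,
$$\pi(\beta)+o=\pi(\beta')+o'\quad\text{implies}\quad\beta=\beta'\ \text{ or }\ \beta,\beta'\in B\cup\{\mathbf 0\}.$$

A *path* of a realisation is a nonempty sequence of distinct cells in which the first field of each cell but the last denotes the address of the next cell. For $n\ge1$, $\mathrm{Seg}(b,n,b')$ holds iff there is a path of $n$ cells that starts at address $b$, whose last cell has first field $b'$, and none of whose cells has address $b'$.

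Assume the link condition. A cell of a spine is *inner* if it is not in the last round of its iteration. On a path, an inner cell can only be followed by the cell of the same atom in the next round. Cut a path after every cell that is not inner, and call the pieces *runs*. A run is a single cell, or consists of consecutive cells of one spine below one parent node. So a run is determined by its first and last cells.

**Lemma 3.2.** *Assume the link condition, and let $r$ be the number of occurrences of address expressions in $\phi$. If $(\sigma,\pi)$ is a realisation and $\pi$ is $B$-separated for $\sigma$, then every path has at most $(r(|B|+1)+1)(r+1)^D$ runs.*

*Proof.* Call the step from one run to the next a *jump*. The first field used by a jump is the value of an anchored expression $a$. Label the jump by $(a,v)$, where $v$ is the ancestor of its source cell at the anchor of $a$. Since $a$ is anchored, the label determines the symbolic value. The cells of a path are distinct, so different jumps have different labels.

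Call a jump *global* if the block of its value is in $B\cup\{\mathbf 0\}$, and *local* otherwise. The expression $a$ and the block together determine $v$. Hence there are at most $r(|B|+1)$ global jumps.

Consider a local jump with label $(a,v)$. By separation, the address of its target cell $c$ has the same block as its value. Hence $c$ lies at a descendant of $v$. For an indexed pointer variable this uses Definition 2.1(1).

Let $(a',v')$ be the label of the following jump. If the run starting at $c$ is a single cell, then $v'$ is an ancestor of the node of $c$. Otherwise the run lies in a spine. By Definition 2.2(2), $v'$ is then an ancestor of the parent node of that spine, so it is again an ancestor of the node of $c$. In both cases $v$ and $v'$ are comparable in the tree.

A sequence of consecutive local jumps therefore gives a sequence of nodes in which neighbours are comparable and each node occurs at most $r$ times. Take a node $v$ of least depth in this sequence. A node comparable with a descendant of $v$ is comparable with $v$, so all nodes of the sequence are descendants of $v$. Deleting the occurrences of $v$ leaves at most $r+1$ sequences of the same kind with greater least depth. By induction, the length is at most $(r+1)^D-1$. The bound on runs follows. ∎

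### 3.3. Translation into Presburger Arithmetic

**Elimination of sequences.** Let $q$ be the number of boundary terms in $\phi$, and let $K_1=2k\cdot pt+q+2$. Replace every $\alpha(t)$ by
$$(t<x'_1\ ?\ x_1:(t<x'_2\ ?\ x_2:\cdots:x_{K_1})).$$
The $x_l$ and $x'_l$ are new integer variables for $\alpha$. They are bound where $\alpha$ was bound, or are free if $\alpha$ was free. After expanding the conditionals in them, array properties and guards $y=\alpha(t)$ become pure formulas. The result is an entailment of **SLI**, which we call the *sequence-free form*. In the rest of this subsection we work with it.

**Default values.** For each level $L$ we define a pure formula in its visible variables, starting from the innermost levels:
$$\mathrm{Good}_L\equiv\Pi_L\land\mathrm{Disj}_L\land\bigwedge_{\circledast_{i<t}L'\text{ directly in }L}\forall i\,(i<t\to\exists\vec x_{L'}\,\mathrm{Good}_{L'}).$$
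Here $\Pi_L$ is the pure part of $L$, and $\vec x_{L'}$ are the integer variables in the prefix of $L'$.

The formula $\mathrm{Disj}_L$ concerns each plain $p$ bound by $L$ and each indexed $p$ whose home has body $L$. It says that distinct cells at descendants of the current node whose addresses are based on $p$ have distinct offsets. By the layout condition, these cells and their offsets are described by terms in the visible variables of $L$ and in iteration indices. So $\mathrm{Disj}_L$ is a pure formula.

Every node of a realisation satisfies $\mathrm{Good}$, by induction from the leaves. If a node satisfies $\mathrm{Good}$, then each of its children has values that satisfy $\mathrm{Good}$. We call the lexicographically least such values the *default values* of the child.

**Codes.** Put
$$K_2=2k(pt+2),\qquad J=(r(K_2+1)+1)(r+1)^D,\qquad K_3=D(K_2+1)+2kJD.$$
A *code* $z$ consists of the following:

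1. at most $K_3$ nodes with values, including the root and closed under ancestors, such that each node satisfies $\mathrm{Good}$ and has its indices below the bounds of their iterations;
2. a set $B$ of at most $K_2$ blocks other than $\mathbf 0$, with a position in $N$ for each;
3. a tuple $\tau$ of tests.

Nodes, cells, blocks, tests and codes are represented by tuples of numbers of fixed lengths. Blocks are ordered lexicographically.

The skeleton $\sigma_z$ is obtained by giving default values to all nodes not listed in $z$. The *normal form* of $(\beta,o)$ is $(\mathbf 0,b+o)$ if $\beta\in B$ has position $b$, and is $(\beta,o)$ otherwise. Let $\|z\|$ be the maximum of $1$, the number of cells of $\sigma_z$, and all numbers in the representations of $z$, of these cells, and of the normal forms of $\mathrm{Val}(\sigma_z)$.

Let $M\ge2$. A placement $\pi$ is *$M$-sparse* for $z$ if it agrees with $z$ on $B$ and, for each $\beta\in\mathrm{Bl}(\sigma_z)\setminus B$:

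- $\pi(\beta)$ is a multiple of $M$ and exceeds $M\|z\|$;
- $\pi(\beta)>M\pi(\beta')$ for all $\beta'\in\mathrm{Bl}(\sigma_z)\setminus B$ that precede $\beta$.

Such placements exist. Under them, two elements of $\mathrm{Val}(\sigma_z)$ denote the same number iff their normal forms are equal. In particular they are $B$-separated for $\sigma_z$.

**Proposition 3.3 (Translation).** *One can compute $M\ge2$ and a Presburger formula $P(z)$, true only of codes, with the following property. For every code $z$ with tests $\tau$ and every $\pi$ that is $M$-sparse for $z$, $P(z)$ holds iff $(\sigma_z,\pi)$ is a realisation with $\Delta_\tau\neq0$.*

*Proof.* **Step 1: the skeleton.** Being a code is Presburger-definable, and so are default values. By recursion on levels, we can therefore express that given numbers are the values of the visible variables at a node of $\sigma_z$. Hence we can express that $c$ is a cell of $\sigma_z$, and that $(\beta,o)$ is the normal form of its address or of a given field.

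The pair $(\sigma_z,\pi)$ is a realisation iff the normal forms of the addresses are distinct and differ from $(\mathbf 0,0)$. We put this condition into $P$, together with the condition that $z$ is a code, and assume both from now on.

Suppose that $\mathrm{Seg}$ occurs in the succedent. Let $\mathrm{Path}(c,n,c')$ say that there is a path of $n$ cells from $c$ to $c'$ such that the first field of $c'$ is not the address of any of its cells. By Lemma 3.2, it suffices to quantify over the first and last cells of at most $J$ runs. Membership in a run and the length of a run are definable from these cells. Equality of denoted numbers is equality of normal forms. So $\mathrm{Path}$ is Presburger-definable in $z,c,n,c'$.

**Step 2: queries.** A *query* is an existentially quantified conjunction of guards and pure formulas, with parameters taken from $z$.

A test $(\chi,\vec w)$ has nonzero defect iff $R_\chi(\vec w)$ holds and $\exists\vec y\,G(\vec w,\vec y)$ fails. A test $w$ has nonzero defect iff $w$ has two different claims, or exactly one of "$w$ has a claim" and $\exists\vec y\,(w\hookrightarrow(\vec y))$ holds. So, after a finite case distinction on the kinds of the tests, $\Delta_\tau\ne0$ is a Boolean combination of queries.

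In a query, replace $t\hookrightarrow(\vec y)$ by the statement that some cell has normal forms $(\beta_0,o_0),\dots,(\beta_{pt},o_{pt})$ for its address and fields, with $t=\pi(\beta_0)+o_0$ and $y_l=\pi(\beta_l)+o_l$. Replace $\mathrm{Seg}$ in the same way by means of $\mathrm{Path}$, with a separate case for length $0$. Then move the original existential quantifiers inwards. The query becomes a finite disjunction of formulas
$$\exists\vec u\,\bigl(A(z,\vec u)\land\theta(z,\vec u,\pi(\beta_1),\dots,\pi(\beta_d))\bigr),$$
where $A$ and $\theta$ are Presburger formulas and the blocks $\beta_l$ are part of $\vec u$. The formula $A$ forces $\vec u$ to represent cells, normal forms and path lengths of $\sigma_z$. So all entries of $\vec u$ are at most $\|z\|$.

**Step 3: elimination of $\pi$.** By quantifier elimination [6], each $\theta$ is a Boolean combination of inequalities $\lambda\ge0$ and congruences on linear forms
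$$\lambda=\lambda_0(z,\vec u)+\sum_l\gamma_l\,\pi(\beta_l)$$
with integer coefficients. Let $M\geq 2$ be a common multiple of all moduli that exceeds, for each $\lambda$, the sum of the absolute values of its coefficients and its constant.

In a congruence, $\lambda$ can be replaced by $\lambda_0$, because each $\pi(\beta_l)$ is a multiple of $M$.

For an inequality and a block $\beta\ne\mathbf 0$, let $\gamma_\beta$ be the sum of those $\gamma_l$ with $\beta_l=\beta$. If every $\gamma_\beta$ is $0$, then $\lambda=\lambda_0$. Otherwise let $\beta$ be the greatest block with $\gamma_\beta\ne0$. By sparseness, $\pi(\beta)$ exceeds the absolute value of the sum of all remaining terms. So $\lambda\ge0$ iff $\gamma_\beta>0$.

This is a finite case distinction on the order and equalities among $\mathbf 0,\beta_1,\dots,\beta_d$. It is expressible in Presburger arithmetic and does not mention $\pi$. Substituting it into the queries gives $P$. ∎

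### 3.4. Decidability Theorem

The decision procedure computes the sequence-free form and its formula $P$. It answers "valid" iff the Presburger sentence $\exists z\,P(z)$ is false.

**Proposition 3.4 (Correctness).** *An entailment of **SLI** has a countermodel iff $\exists z\,P(z)$ is true.*

The proof is given in Section 5. Since Presburger arithmetic is decidable, we obtain the main theorem.

**Theorem 3.5 (Decidability of SLI).** *Validity of $\phi\vdash\psi_1,\dots,\psi_m$ is decidable, where $\psi_1,\dots,\psi_m$ are deterministic symbolic heaps, and $\phi$ is a nested symbolic heap that satisfies the layout condition and, if $\mathrm{Seg}$ occurs in some $\psi_l$, the link condition.*

### 3.5. Other Systems with Arrays and Lists

Both classes decided by Kimura and Tatsuta [11] reduce to **SLI**. In an antecedent, their predicate $\mathrm{Arr}(t,u)$ is $\exists n\,(t+n=u\land\circledast_{i<n+1}\exists\vec p\;t+i\mapsto(\vec p))$.

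Their first theorem allows existential variables $\vec y$ in the succedent, provided that array sizes do not contain them. In a common model of both sides, each atom of the succedent starts at the first address of an atom of the antecedent, plus the sizes of some atoms of the succedent. This leaves finitely many possible start terms, none of which contains $\vec y$. For each choice of start terms, a deterministic symbolic heap claims the cells, reads the points-to cells, and checks by a pure formula that suitable $\vec y$ exist.

Their second theorem concerns quantifier-free entailments with possibly cyclic segments $\mathrm{ls}$ and $\mathrm{dll}$. We first split off the empty cases, and the one-cell case of $\mathrm{dll}$. In an antecedent, a nonempty $\mathrm{ls}(t,u)$ is
$$\exists n\,w\,p\,\bigl(t\mapsto((0<n\ ?\ p(0):u),w)*\circledast_{j<n}\exists w'\,p(j)\mapsto((j+1<n\ ?\ p(j+1):u),w')\bigr).$$
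For $\mathrm{dll}$ we write out both end cells and put the back pointers in the unrestricted second field.

In a succedent, $\mathrm{ls}(t,u)$ is the disjunction of $\mathrm{als}(t,u)$ and $\mathrm{als}(t,u)*\exists yw\,(u\mapsto(y,w)*\mathrm{als}(y,u))$. A nonempty $\mathrm{dll}$ with first cell $t$ and last cell $v$ is $\mathrm{als}(t,v)*v\mapsto\_$, with guards that check the back pointers and the last forward pointer.

The systems of [5] and [18] have features outside the syntax of **SLI**, namely unguarded existential array bounds and chunk lists.

## 4. Collapse Properties

This section shows that, in a countermodel, all but boundedly many choices can be replaced by canonical ones. We treat sequences, pointers and integers in turn. Each time we build a family indexed by the subsets $T$ of a finite set $X$, in which the choices in $T$ are kept and the others are replaced.

### 4.1. Degree

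A function from the subsets of $X$ to the integers has *degree at most $d$* if it is a finite sum of functions, each of which depends only on $T\cap Y$ for some $Y\subseteq X$ with $|Y|\le d$. A product of functions of degrees at most $d$ and $d'$ has degree at most $d+d'$.

A *fact* is a statement $b\hookrightarrow(\vec b')$, $\mathrm{Seg}(b,n,b')$ or $b'=\alpha(b)$, where the arguments are numbers and $\alpha$ is free. We leave out the $\mathrm{Seg}$ facts if $\mathrm{Seg}$ does not occur in the succedent.

An *interpretation* assigns truth values to facts so that finitely many $\hookrightarrow$ facts are true and every guard has at most one solution. Every heap model gives an interpretation. Once the free integer variables have values, the formulas of Section 3.1 define $\Delta_\tau(I)$ for every interpretation $I$.

**Lemma 4.1.** *Fix $\tau$ and values of the free integer variables. Let $X$ be finite, and let $(I_T)_{T\subseteq X}$ be interpretations such that, for every fact $F$, the function $T\mapsto[F\text{ is true in }I_T]$ has degree at most $d$. If $\Delta_\tau(I_X)\ne0$, then $\Delta_\tau(I_T)\ne0$ for some $T$ with $|T|\le kd$.*

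*Proof.* In the definition of a defect, only finitely many summands are nonzero in some $I_T$. The truth of a pure formula with numerical arguments does not depend on $T$. So $f(T)=\Delta_\tau(I_T)$ is a finite integer combination of products of at most $k$ truth values of facts. Hence $f$ has degree at most $kd$.

A function that depends only on $T\cap Y$ is a linear combination of the functions $[Y'\subseteq T]$ with $Y'\subseteq Y$. Therefore
$$f(T)=\sum_{Y\subseteq T}\kappa_Y,\qquad\text{where }\kappa_Y=0\text{ for }|Y|>kd.$$
Since $f(X)\ne0$, some $\kappa_Y$ is nonzero. For an inclusion-minimal such $Y$ we have $f(Y)=\kappa_Y\ne0$. ∎

### 4.2. Collapse for Sequences

The key idea is that an interval on which the sequences are constant can be overwritten by the preceding value. Non-adjacent intervals can be overwritten independently.

**Proposition 4.2.** *An entailment of **SLI** has a countermodel iff its sequence-free form has one.*

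*Proof.* The if-part holds because any values of the new variables define sequences. For the only-if part, take a countermodel $(\sigma,\mu,\pi)$.

For a node $v$, regard its sequences as one function $\mu_v$ from $N$ to tuples. Call the maximal intervals on which $\mu_v$ is constant its *stretches*. It suffices to change $\mu_v$, and nothing else, so that it has at most $K_1$ stretches and we still have a countermodel. We then do this for each of the finitely many nodes.

Call $f:N\to N$ *admissible* if it is monotone, $f(j)\le j$ for all $j$, and $t\le j$ implies $t\le f(j)$ for the value $t$ of each boundary term at $v$. If $\vec j$ satisfies a formula $\Gamma$, so does $f(\vec j)$. Hence $\mu_v\circ f$ satisfies the array properties of $v$.

First choose $W$ greater than the values of the boundary terms at $v$ and all arguments at which a cell reads $\mu_v$. Let it also exceed the value of $t$ in each guard $y=\alpha(t)$ under each solution of the corresponding $R_\chi$. The map $j\mapsto\min(j,W)$ is admissible. Composing with it changes neither the heap nor the evaluation of the succedent. So we may assume that $\mu_v$ has finitely many stretches.

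Suppose that it has more than $K_1$ stretches. Discard the first, the last, and those that contain the value of a boundary term. More than $2k\cdot pt$ remain. Among them choose a set $X$ of more than $k\cdot pt$ pairwise non-adjacent stretches.

For $T\subseteq X$, let $f_T$ send each stretch $[b,b']\in X\setminus T$ to $b-1$ and fix all other numbers. It is admissible. Let $I_T$ be the interpretation of the model obtained by using $\mu_v\circ f_T$.

Addresses do not depend on sequences. So a fact $b\hookrightarrow(\vec b')$ depends on at most $pt$ elements of $X$, and a fact $b'=\alpha(b)$ depends on at most one. If $\mathrm{Seg}$ facts are present, the link condition excludes sequences from first fields, so these facts do not depend on $T$.

Choose $\tau$ with $\Delta_\tau(I_X)\ne0$. By Lemma 4.1, some $T$ with $|T|\le k\cdot pt<|X|$ gives a countermodel. It has fewer stretches at $v$. We repeat this until at most $K_1$ remain. ∎

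From now on the entailment has no sequence variables.

### 4.3. Collapse for Pointers

The key idea is to move blocks to distant addresses. There is one obstacle. A list may pass through unboundedly many accidental equalities of addresses, for example through an uninitialised array. Then $\mathrm{Seg}$ does not have bounded degree. We therefore use a modified interpretation, in which the intermediate steps of a list follow the links of the original heap.

Let $(\sigma,\pi)$ be a realisation, and let $W$ be the largest number denoted by an element of $\mathrm{Val}(\sigma)$. A placement $g$ is *far* for $(\sigma,\pi)$ if the numbers $g(\beta)$ for $\beta\in\mathrm{Bl}(\sigma)$ exceed $W$ and differ from each other by more than $W$.

**Proposition 4.3.** *Let $(\sigma,\pi)$ be a realisation with $\Delta_\tau\ne0$, let $g$ be far for it, and let $B\subseteq\mathrm{Bl}(\sigma)$. For $T\subseteq X=\mathrm{Bl}(\sigma)\setminus B$, let $\pi_T$ agree with $\pi$ on $B\cup T\cup\{\mathbf 0\}$ and with $g$ elsewhere. Then $(\sigma,\pi_T)$ is a realisation, and $\pi_T$ is $(B\cup T)$-separated for $\sigma$. Moreover, some $T$ with $|T|\le k(pt+2)$ satisfies the following:*

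1. *$(\sigma,\pi_T)$ is a countermodel.*
2. *If $\pi$ is $B$-separated for $\sigma$, then $\Delta_\tau\ne0$ in $(\sigma,\pi_T)$, with the same $\tau$.*

*Proof.* Separation is immediate from the choice of $g$. It implies the following.

> (†) Elements of $\mathrm{Val}(\sigma)$ that denote the same number under $\pi_T$ denote the same number under $\pi$.

Hence $(\sigma,\pi_T)$ is a realisation. Write $\mathrm{ad}_T(c)$ and $\mathrm{nx}_T(c)$ for the numbers denoted under $\pi_T$ by the address and the first field of a cell $c$.

We define an interpretation $I_T$. Its $\hookrightarrow$ facts are those of $(\sigma,\pi_T)$. The truth value of such a fact is a sum over cells, and each summand depends on at most $pt+1$ blocks.

In $I_T$, the fact $\mathrm{Seg}(b,0,b')$ is true iff $b=b'$. For $n\ge1$, the fact $\mathrm{Seg}(b,n,b')$ is true iff $b\ne b'$ and there is a path $c_1,\dots,c_n$ *of $(\sigma,\pi)$* with
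$$\mathrm{ad}_T(c_1)=b,\qquad\mathrm{nx}_T(c_n)=b',\qquad\mathrm{nx}_T(c_l)\ne b'\ \text{ for }l<n.$$
The number $b$ determines $c_1$, and $c_1$ determines the following cells. So $n$ determines $b'$, and by the last condition $b'$ determines $n$. Thus $I_T$ is an interpretation. Also, $I_X$ is the interpretation of $(\sigma,\pi)$.

Under $\pi$, the first fields of $c_1,\dots,c_{n-1}$ are the addresses of distinct cells. By (†), the numbers $\mathrm{nx}_T(c_l)$ for $l<n$ are therefore distinct. So for $n\ge1$ and $b\ne b'$, the truth value of $\mathrm{Seg}(b,n,b')$ in $I_T$ is
$$\sum_{c_1,\dots,c_n}[\mathrm{ad}_T(c_1)=b]\,[\mathrm{nx}_T(c_n)=b']\,\Bigl(1-\sum_{l<n}[\mathrm{nx}_T(c_l)=b']\Bigr),$$
where the outer sum ranges over the paths of $(\sigma,\pi)$ with $n$ cells. This has degree at most $3$. All facts thus have degree at most $pt+2$. By Lemma 4.1 there is $T$ with $|T|\le k(pt+2)$ and $\Delta_\tau(I_T)\ne0$.

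(1) By (†), a path of $(\sigma,\pi_T)$ is a path of $(\sigma,\pi)$. So every fact that is true in $(\sigma,\pi_T)$ is true in $I_T$.

Suppose that $(\sigma,\pi_T)$ satisfies some $\psi_l$. By Lemma 3.1, each guard of $\psi_l$ has a solution in $(\sigma,\pi_T)$ under each solution of the corresponding $R_\chi$. That solution is also its unique solution in $I_T$. By induction from the root of $\psi_l$, each $R_\chi$ has the same solutions in $(\sigma,\pi_T)$ and in $I_T$. Hence every test for $\psi_l$ has defect $0$ in $I_T$. This contradicts $\Delta_\tau(I_T)\ne0$.

(2) Suppose that $\pi$ is $B$-separated. Each step of a path of $(\sigma,\pi)$ then equates two symbolic values that have the same block, or whose blocks are both in $B\cup\{\mathbf 0\}$. Such an equality also holds under $\pi_T$. So the two realisations have the same paths, and $I_T$ is the interpretation of $(\sigma,\pi_T)$. ∎

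### 4.4. Collapse for Iterations

The key idea is to reset whole subtrees of the skeleton to default values. A cell then depends only on whether its ancestors were kept. By Lemma 3.2, a list depends only on boundedly many cells.

Let $\sigma$ be the skeleton of a realisation, and let $T$ be a set of its nodes that contains the root. We define $\sigma_T$ from the root downwards. A node keeps its values from $\sigma$ if all its ancestors are in $T$, and otherwise it receives default values.

By induction, all nodes of $\sigma_T$ satisfy $\mathrm{Good}$. So the default values exist and $\sigma_T$ is a skeleton. It may contain nodes that are not in $\sigma$. The definition gives the following.

> (‡) Whether a node $v$ belongs to $\sigma_T$, and the values of its visible variables, depend only on which of the at most $D$ ancestors of $v$ are in $T$.

**Proposition 4.4.** *Let $(\sigma,\pi)$ be a realisation with $\Delta_\tau\ne0$. Let $B\subseteq\mathrm{Bl}(\sigma)$ with $|B|\le K_2$, and suppose that $\pi$ is $B$-separated for every $\sigma_T$. Then, for some $T$ with $|T|\le K_3$, $(\sigma_T,\pi)$ is a realisation with $\Delta_\tau\ne0$.*

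*Proof.* Let $F$ be the closure under ancestors of the following nodes:

- the root;
- the node $v$, for each block $(p,v)$ or $(p,v,j)$ in $B$;
- for each $(p,v,j)\in B$, the child of $v$ in round $j$ of the home of $p$, if this child is in $\sigma$.

Then $|F|\le D(K_2+1)$. We consider only sets $T\supseteq F$. All of them give the free variables the same values.

By the layout condition, the cells whose addresses have a block in $B\cup\{\mathbf 0\}$ are the same in $\sigma_T$ as in $\sigma$, with the same offsets. So their addresses are distinct and nonzero. Distinct cells in any one other block have distinct offsets by $\mathrm{Disj}$. Separation excludes all remaining coincidences of addresses, and also the address $0$. Hence $(\sigma_T,\pi)$ is a realisation.

Let $X$ be the set of nodes of $\sigma$ outside $F$. We bound the degrees of the facts of $(\sigma_T,\pi)$ as functions of $T\setminus F\subseteq X$.

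The truth value of $b\hookrightarrow(\vec b')$ is a sum over the finitely many cells that occur in some $\sigma_T$. The summand for $c$ says that $c$ is present, with address $b$ and contents $\vec b'$. By (‡), the degree is at most $D$.

A fact $\mathrm{Seg}(b,0,b')$ is constant. For $n\ge1$, at most one path witnesses $\mathrm{Seg}(b,n,b')$, and by Lemma 3.2 it has at most $J$ runs. So the truth value is a sum over lists of at most $J$ pairs of cells. The summand says that these pairs are the first and last cells of the runs of a witnessing path.

Each summand depends only on the presence of the listed cells and on the visible variables at their nodes. Indeed, the intermediate cells of a run are inner cells of a spine. By Definition 2.2(2), their presence, addresses and first fields are determined by the visible variables of the common parent node. By (‡), the degree is at most $2JD$.

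Lemma 4.1 now gives $T\supseteq F$ with $|T\setminus F|\le2kJD$ and $\Delta_\tau\ne0$ in $(\sigma_T,\pi)$. ∎

## 5. Correctness of Decision Procedure

**Proof of Proposition 3.4.** By Proposition 4.2, we may assume that the entailment is its sequence-free form. Let $M$ and $P$ be given by Proposition 3.3.

We first show the if-part. Suppose that $P(z)$ holds, and take an $M$-sparse placement $\pi$ for $z$. Then $(\sigma_z,\pi)$ is a realisation with $\Delta_\tau\ne0$. By Lemma 3.1 it is a countermodel.

Next we show the only-if part. Take a countermodel $(\sigma,\pi_0)$. Apply Proposition 4.3(1) with $B=\emptyset$ and any far placement. We obtain a countermodel $(\sigma,\pi_1)$ and a set $B_1\subseteq\mathrm{Bl}(\sigma)$ with $|B_1|\le k(pt+2)$, such that $\pi_1$ is $B_1$-separated for $\sigma$. Choose $\tau$ with $\Delta_\tau\ne0$ in $(\sigma,\pi_1)$. This $\tau$ stays fixed from now on.

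There are finitely many skeletons $\sigma_T$, and $\sigma$ is one of them. There are also finitely many codes that consist of nodes of $\sigma$ with their values, blocks of $\mathrm{Bl}(\sigma)$ with their positions under $\pi_1$, and the tests $\tau$. So we can choose $W\ge1$ such that:

- $\|z\|\le W$ for each of these codes $z$;
- $\pi_1(\beta)+o\le W$ for each $\beta\in\mathrm{Bl}(\sigma)\cup\{\mathbf 0\}$ and each offset $o$ that occurs in some $\mathrm{Val}(\sigma_T)$.

List the union of the sets $\mathrm{Bl}(\sigma_T)$ in increasing order. Let $g$ give these blocks positions that are multiples of $M$, such that the first exceeds $MW$ and each later one exceeds $M$ times its predecessor. Then $g$ is far for $(\sigma,\pi_1)$.

Apply Proposition 4.3(2) to $(\sigma,\pi_1)$, $B_1$ and $g$. We obtain $B\subseteq\mathrm{Bl}(\sigma)$ with $|B|\le K_2$, and a placement $\pi_2$ that agrees with $\pi_1$ on $B\cup\{\mathbf 0\}$ and with $g$ elsewhere. The pair $(\sigma,\pi_2)$ is a realisation with $\Delta_\tau\ne0$.

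By the choice of $W$ and $g$, the placement $\pi_2$ is $B$-separated for every $\sigma_T$. So Proposition 4.4 gives $T$ with $|T|\le K_3$ such that $(\sigma_T,\pi_2)$ is a realisation with $\Delta_\tau\ne0$.

Let $z$ consist of the nodes all of whose ancestors are in $T$, with their values in $\sigma$; the blocks of $B$ with their positions; and $\tau$. Then $z$ is a code, $\sigma_z=\sigma_T$, and $\|z\|\le W$. Hence $\pi_2$ is $M$-sparse for $z$. By Proposition 3.3, $P(z)$ holds. ∎

This completes the proof of Theorem 3.5.

## 6. Undecidability without the Conditions

This section shows that none of the three conditions can simply be removed. The reductions are variants of the usual encodings of counter machines in arithmetic with a unary predicate; see [9].

**Theorem 6.1.** *Let $pt=1$. Validity is undecidable for each of the following extensions of **SLI**:*

1. *the layout condition is dropped;*
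2. *the link condition is dropped;*
3. *each formula of the succedent may begin with one existential quantifier that has no guard.*

*Proof.* The halting problem for deterministic two-counter machines is undecidable [12]. Given such a machine, encode the configuration with state $q$ and counters $c_1,c_2$ after $l$ steps by $2^{c_1}3^{c_2}5^l7^q$. Let the step count continue to grow after halting.

One step multiplies the code by a rational constant that depends only on its residue modulo a fixed number. So we can compute a number $x_0\ge1$, a Presburger-definable function $f$ on the positive integers, and a pure formula $\mathrm{Halt}(x)$ with the following properties. The elements $x_0,f(x_0),f^2(x_0),\dots$ of the *orbit* are pairwise distinct. The machine halts iff one of them satisfies $\mathrm{Halt}$.

In each case we give an entailment that has a countermodel iff the machine halts.

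(1) Let $\Pi(x,y)$ be
$$(y=x\land x\ne x_0)\lor(\neg\mathrm{Halt}(x)\land y=f(x)\land y\le n)\lor(\mathrm{Halt}(x)\land y=n+1).$$
Take the empty succedent and the antecedent
$$x_0\le n\land\circledast_{i<n}\exists y\,(\Pi(i+1,y)\land y\mapsto0).$$
In a model, the numbers $x\in[1,n]$ choose pairwise distinct $y$. The number $x_0$ cannot choose itself. Unless it is halting, it chooses $f(x_0)\le n$, which then cannot choose itself, and so on. The orbit is unbounded, so some element of it is halting.

Conversely, suppose that the machine halts, and take $n$ large. The orbit elements before the first halting one choose their successors, and that halting element chooses $n+1$. All other numbers choose themselves. This gives a model.

(2) Let $\Pi(x,y)$ say that $y$ is $n+1$ if $\mathrm{Halt}(x)$, is $f(x)$ if $\neg\mathrm{Halt}(x)$ and $f(x)\le n$, and is $0$ otherwise. Take
$$x_0\le n\land\circledast_{i<n}\exists y\,(\Pi(i+1,y)\land i+1\mapsto y)\ \vdash\ \exists l\,(\mathrm{Seg}(x_0,l,0)\land\mathrm{Arr}(1,n)).$$
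If the machine does not halt, the list from $x_0$ follows the orbit until the orbit exceeds $n$, and then ends in $0$. If the machine halts and $n$ is large, the list ends in the unallocated address $n+1$.

(3) Take the antecedent $x_0\le n\land\mathrm{Arr}(1,n)$ and the following three formulas as the succedent:
$$
\begin{aligned}
&x_0\hookrightarrow0\land\mathrm{Arr}(1,n),\\
&\exists x\,\exists y\,(x\hookrightarrow y\land y\ne0\land\neg\mathrm{Halt}(x)\land f(x)>n\land\mathrm{Arr}(1,n)),\\
&\exists x\,\exists y\,(x\hookrightarrow y\land y\ne0\land\neg\mathrm{Halt}(x)\land f(x)\hookrightarrow0\land\mathrm{Arr}(1,n)).
\end{aligned}
$$
When the abbreviations are expanded, only $x$ lacks a guard. In a countermodel, the set of addresses with nonzero contents contains $x_0$. It also contains $f(x)$ for each of its non-halting elements $x$. This set is finite, so the machine halts. Conversely, if the machine halts, take $n$ large and mark the orbit up to its first halting element. This gives a countermodel. ∎

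**Remark 6.2.** In (3), split $\mathrm{Arr}(1,n)$ around the one or two cells that are read, distinguishing their order and which pieces are empty. Each formula becomes a finite disjunction of symbolic heaps with only $\mapsto$ and $\mathrm{Arr}$ as spatial atoms. Hence the condition on array sizes in the first theorem of [11], whose removal is proposed there as future work, cannot be removed.

## 7. Conclusion

We have proved that entailment is decidable for symbolic heaps with Presburger arithmetic and nested iterated separating conjunctions, when the succedent is deterministic and the antecedent satisfies the layout and link conditions. The link condition is needed only for succedents that follow lists. The proof treats exact ownership as a polynomial identity of bounded degree. One lemma about such identities then bounds the number of non-default choices of sequences, pointers and integers in a countermodel.

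The system has no predicates for trees of unbounded depth. Its array properties cannot state that the entries of a sequence are pairwise distinct. We have also not determined the complexity of the entailment problem. These questions remain for future work.
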